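# The Exact Multiuser Diversity–Delay Tradeoff of OFDMA Power and Subband Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much power an OFDMA uplink with many users must spend to meet given delay requirements. The $K$ users may differ in traffic, path loss and delay requirement. The fading may be Rayleigh, Rician, Nakagami or lognormal. We prove that keeping the mean queue length of a user at $m$ packets costs a relative power margin $(1+o(1))\,a_K I(m)$ above the delay-unconstrained optimum. Here $a_K$ is the extreme value scale of the fading, with $a_K\sim1/\log K$ for Rayleigh fading. The function $I$ is universal: $I(m)$ is the least relative entropy between a queue length distribution of mean $m$ and its shift by one packet. The error tends to zero as $K\to\infty$, uniformly from any fixed $m>0$ up to the stability boundary. The converse covers all centralized policies. The bound is attained by a per-subband auction whose bids use only local channel and queue states, and under which the queues are exactly independent. We also show that serving the user with the best channel is not asymptotically optimal. Under Rayleigh fading it increases the delay by a factor of order at least $\sqrt{\log K}$.

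## I. Introduction

Without delay requirements, a multiuser fading channel is best used by serving users near their channel peaks [2], [3]. Users with long queues must then wait for their peaks, so this multiuser diversity gain conflicts with delay.

One line of work studies the conflict for a fixed number of users and large delay. The excess power then decays as the inverse square of the delay, up to logarithmic factors [4], [5]. A second line analyses particular schedulers, or the growth order of delay with the number of users [6]–[10]. A third treats the system as a Markov decision problem (MDP). General results on weakly coupled MDPs give an optimality gap of $O(1/\sqrt K)$ per user [11]. They assume finite state spaces, bounded mixing times and resources proportional to $K$, none of which holds here.

Our starting point is the work of Cui and Lau [1]. They approximate the Q-factor of the MDP by a sum of per-user terms, and allocate subbands by an auction based on local channel state information (CSI) and queue state information (QSI). Their decomposition is exact when each subband goes to the user with the best channel. They argue from extreme value theory that the optimal allocation approaches this best-CSI rule as $K$ grows. Three questions remain.

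- **The fundamental tradeoff.** How much of the diversity gain can be kept at a given delay? Growth orders cannot answer this, because changing the delay by a constant factor changes the power only by a fraction of order $1/\log K$.
- **Distributive optimality.** Can local bids match the centralized optimum, for heterogeneous users and arbitrarily close to the stability boundary?
- **The role of the QSI.** Does the subband allocation still need the QSI when $K$ is large?

In this paper we answer these questions for the exponential packet model of [1], with unbounded buffers and continuous fading. Let $P_k^0$ be the power of user $k$ at the delay-unconstrained optimum for power prices $\gamma_k$. We prove that the least weighted power compatible with mean queue lengths $m_1,\dots,m_K$ is
$$
\sum_k\gamma_kP_k^0\big[1+(1+o(1))\,a_KI(m_k)\big],
$$
where
$$
I(m)=\min\Big\{\sum_{q\ge0}\pi(q)\log\frac{\pi(q)}{\pi(q+1)}\ :\ \sum_q q\,\pi(q)\le m\Big\}\tag{1}
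$$
and $\pi$ ranges over probability distributions. For identical users, this says that a system with $m$ packets per queue has the diversity gain of $e^{-I(m)}K$ users. The result follows from an entropy law for the power cost of rate fluctuations, which holds for any traffic model.

Several ingredients have precedents. Weighting channel quantiles is the idea of CDF-based scheduling [12], [13]. The link between Gumbel maxima and entropy is classical in logit choice theory [14]. The single-user problem we arrive at is a service rate control problem of the type solved in [15]. The Airy function is known to arise when the relative entropy between a density and a small shift of it is minimized [16]. The contribution here is the reduction of the $K$-user problem to this single-user problem, with a vanishing relative error uniformly in the delay.

## II. System Models

There are one base station (BS), $K$ users and $N_F$ subbands. Logarithms are natural, $v^+=\max(v,0)$ and $v^-=\max(-v,0)$.

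| Symbol | Meaning |
|---|---|
| $\ell=\log K$, $a=\varphi'(\ell)$ | location and scale of the channel peaks |
| $Z_k$ | channel score of user $k$ |
| $R_k$, $x_k$ | offered rate, and service rate divided by $R_k$ |
| $\gamma_k$, $P_k^0$ | power price, and delay-unconstrained power |
| $\xi_k$, $\nu_k$ | bid function, and winning measure |
| $m_k$ | mean queue length requirement |

### A. Physical Layer Model

The gains $g_{k,n}=|H_{k,n}|^2$ are i.i.d. with distribution function $F$. A user who holds a subband with gain $g$ and spends power $p$ obtains the rate $\log(1+pg)$. We drop the subband index. Define the *score* $Z_k=-\log(-\log F(g_k))$ and
$$
\varphi(z)=\log F^{-1}\big(\exp(-e^{-z})\big).
$$
Then $\Pr[Z_k\le z]=\exp(-e^{-z})$ and $\log g_k=\varphi(Z_k)$.

**Assumption 1.** $F$ is continuous and strictly increasing on $[0,\infty)$, with $F(0)=0$. For large $z$, $\varphi$ is $C^2$ with $\varphi'>0$ and $\varphi''\le0$. As $z\to\infty$, $\varphi'\to0$ and $\varphi''/\varphi'\to0$.

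For Rayleigh fading $e^{\varphi(z)}=z+O(e^{-z})$, $\varphi'\sim1/z$ and $\varphi''\sim-1/z^2$. The Rician, Nakagami and lognormal laws also satisfy the assumption.

Put $\ell=\log K$ and $a=a_K=\varphi'(\ell)$. Then $a\to0$, $a=K^{-o(1)}$, and $\varphi'(\ell+v)/a\to1$ locally uniformly in $v$. Whenever $\ell$ and $\ell+v$ exceed a fixed constant,
$$
a\,e^{-v^+/4}\le\varphi'(\ell+v)\le a\,e^{v^-/4}.\tag{2}
$$

An *allocation rule* assigns each subband to at most one user and chooses the powers, as a possibly randomized function of the CSI. We write $\mu_k$ and $P_k$ for the expected rate and power of user $k$ per subband.

### B. Queue Dynamics and Control Policy

User $k$ has Poisson packet arrivals of rate $\lambda_k$, exponential packet sizes of mean $\overline N_k$, and an unbounded buffer that is initially empty. Traffic is independent across users. The offered rate per subband is $R_k=\lambda_k\overline N_k/N_F$.

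As in [1, Sec. V], a packet spans many fading slots, and we work in the resulting continuous-time model. With $x_k=\mu_k/R_k$, the queue length $Q_k$ rises by one at rate $\lambda_k$ and, when positive, falls by one at rate $\lambda_kx_k$.

**Definition 1.** A *policy* selects an allocation rule at each time, using the whole history of the system. We write $\overline Q_k$ and $\overline P_k$ for the upper limits of the time averages of $\mathbb E Q_k$ and $\mathbb E P_k$.

By Little's law the mean delay is $\overline Q_k/\lambda_k$. Serving an empty queue only wastes power, so we take $x_k=0$ when $Q_k=0$.

## III. Problem Formulation and the Delay-Unconstrained Solution

### A. Problem Formulation

**Problem 1.** Given prices $\gamma_k>0$ and requirements $m_k>0$, find
$$
\mathcal P^*(\mathbf m)=\inf\Big\{\sum_k\gamma_k\overline P_k\ :\ \overline Q_k\le m_k\ \text{for all }k\Big\}.
$$

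This has the same Lagrangian as minimizing weighted delay under per-user power budgets, a form we return to in Corollary 1. Path losses are absorbed into the prices, since multiplying a gain by a constant divides the required power by that constant.

**Assumption 2.** For a constant $B\ge1$, all $KR_k$ and all $\gamma_k$ lie in $[1/B,B]$.

Thus the total load stays bounded as $K$ grows, as in [1]. There is no separate restriction on $\lambda_k$, $\overline N_k$ or $N_F$.

Throughout, $K$ is large. The positive constants $c,C$ depend only on $F$, $B$ and, in Theorem 1, a truncation level $M$. Every $o(1)$ as $K\to\infty$ is uniform in the user index and in all other parameters.

### B. The CSI-Only Auction

Let $\chi(\rho)=\rho-1+e^{-\rho}$ for $\rho\ge0$, and $\chi(\rho)=0$ otherwise. At water level $e^s$, the value of a subband with score $z$ is
$$
\xi_k(s,z)=\gamma_k\max_{p\ge0}\big[e^s\log(1+pe^{\varphi(z)})-p\big]=\gamma_ke^s\chi\big(s+\varphi(z)\big).
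$$

**Lemma 1.** *There are $s_1,\dots,s_K$ with the following property. If each subband goes to the highest positive bid $\xi_k(s_k,Z_k)$, and the winner water-fills at level $e^{s_k}$, then each user gets the rate $R_k$. This rule minimizes $\sum_k\gamma_kP_k$ among all rules with these rates.*

*Proof:* See Appendix A.

Fix such levels, taking them equal when the users are identical. Write
$$
\xi_k(z)=\xi_k(s_k,z),\qquad \rho_k(z)=s_k+\varphi(z),\qquad p_k(z)=e^{s_k}\big(1-e^{-\rho_k(z)}\big).
$$
For $y\ge0$, let $\zeta_k(y)$ be the largest $z$ with $\xi_k(z)\le y$. Put
$$
\Lambda_k(y)=e^{-\zeta_k(y)},\qquad \Lambda(y)=\sum_k\Lambda_k(y).
$$
The highest bid has distribution function $e^{-\Lambda}$. User $k$ wins with a score in $dz$ with probability
$$
\nu_k(dz)=e^{-z}e^{-\Lambda(\xi_k(z))}\,dz,\qquad z>\zeta_k(0).
$$
Hence $R_k=\int\rho_k\,d\nu_k$, and the delay-unconstrained power is $P_k^0=\int p_k\,d\nu_k$.

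**Lemma 2 (Regularity of the Operating Point).** *Let $r_k=\rho_k(\ell)$. For all $j,k$ and all $z=\ell+v>\zeta_k(0)$,*
$$
c\le r_k\le C,\qquad \Lambda_j(\xi_k(z))\le\frac CKe^{Cv^-},\qquad e^{-\Lambda(\xi_k(z))}\le C\exp\big(-ce^{cv^-}\big).\tag{3}
$$

*Proof:* See Appendix B.

## IV. General Distributive Solution via a Weighted Auction

This section does not use the traffic model. Suppose each user has chosen, from its own queue, a normalized rate $x_k\ge0$.

### A. Per-Subband Auction

- **Bidding:** User $k$ bids $\xi_k(Z_k+\log x_k)$ on each subband. It does not bid if $x_k=0$.
- **Subband Allocation:** The BS gives each subband to the highest positive bid.
- **Power Allocation:** User $k$ water-fills over the subbands it wins, at the level that makes its expected rate equal to $x_kR_k$.

Such a level exists, because the expected rate increases continuously from $0$ to $\infty$ with the level.

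**Remark 1 (Exact Decoupling).** Every user receives exactly the rate it chose. Competition affects its power but not its queue. The bid is local, and the water level depends on the other users only through the distribution of the highest competing bid. For identical users that distribution is determined by the single number $\sum_{j\ne k}x_j$.

### B. The Entropy Law

Let $\psi(x)=x\log x-x+1$. For $M\ge3$ define its truncation
$$
\psi_M(x)=\max_{|u|\le\log M}\,(ux-e^u+1).
$$
Then $0\le\psi_M\le\psi$, and $\psi_M=\psi$ on $[1/M,M]$.

**Theorem 1 (Entropy Law).** *Fix $M\ge3$.*

*(a) Every allocation rule with rates $\mu_k=x_kR_k$ satisfies*
$$
\sum_k\gamma_k(P_k-P_k^0)\ \ge\ \sum_k\gamma_ke^{s_k}R_k(x_k-1)+(1-o(1))\,a\sum_k\gamma_kP_k^0\,\psi_M(x_k).\tag{4}
$$

*(b) Let $x_1,\dots,x_K$ be independent, with values in $[0,M]$ and mean $1$. Put $J_k=\mathbb E\psi(x_k)$ and $\bar J=K^{-1}\sum_kJ_k$. Under the weighted auction,*
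$$
\mathbb EP_k\le P_k^0\Big[1+(1+o(1))\,aJ_k+\frac{C\bar J}{K}\Big].\tag{5}
$$

*Proof:* See Appendices C and D.

**Remark 2 (Interpretation).** In a stable queue $x_k$ averages to $1$, so the first sum on the right of (4) averages to zero. After weighting and summing over $k$, the last term of (5) is negligible. Up to the truncation, the system therefore behaves as $K$ separate queues, each paying the relative power $a\psi(x)$ to run at speed $x$. All errors are proportional to the entropies themselves. This is what keeps the result valid at arbitrarily large delay.

## V. Application to Exponential Packet Sizes

### A. The Per-User Problem

Let $D(\pi)$ be the sum minimized in (1). A queue served at normalized rate $x(q)$ has stationary law $\pi(q)\propto\prod_{i=1}^q1/x(i)$. Under this law $\mathbb Ex(Q)=1$ and $\mathbb E\psi(x(Q))=D(\pi)$.

**Lemma 3 (Per-User Solution).** *For each $b>0$ there is a unique concave sequence $x_b$ with $x_b(0)=0$, increments in $[b,b+\log2]$, and*
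$$
x_b(q)=bq+\log\frac{x_b(q+1)}{x_b(1)},\qquad q\ge0.\tag{6}
$$
*Let $\pi_b$ be its stationary law and $m(b)$ the mean of $\pi_b$.*

*(a) The map $b\mapsto m(b)$ is a decreasing bijection of $(0,\infty)$, and $m(b)\le1/b$. Moreover $I(m(b))=D(\pi_b)$ and $I'(m(b))=-b$.*

*(b) We have $\log(1/m)\le I(m)\le\log(1+1/m)$. As $m\to\infty$,*
$$
I(m)\sim\frac{8\alpha^3}{27m^2}\approx\frac{3.79}{m^2},
$$
*where $-\alpha=-2.338\ldots$ is the first zero of the Airy function.*

*(c) For $m\ge1/B$, we have $c\le m|I'(m)|/I(m)\le C$.*

*Proof:* See Appendix E.

The next lemma shows that truncation costs little, uniformly in the delay. For a policy with all $\overline Q_k$ finite, choose times $T_i\to\infty$ with $\sum_k\mathbb EQ_k(T_i)/T_i\to0$. Write $\operatorname{avg}$ for the lower limit of expected time averages over $[0,T_i]$.

**Lemma 4 (Truncation).** *Let $b\le B$ and $M\ge2B+6$.*

*(a) Under the rule $\min\{x_b(q),M\}$, the stationary values of $\mathbb EQ$ and $\mathbb E\psi(x)$ are at most $(1+C/M)\,m(b)$ and $(1+C/M)\,I(m(b))$. Here $C$ is an absolute constant.*

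*(b) Every policy with finite mean queue lengths satisfies*
$$
\operatorname{avg}\psi_M(x_k)\ge\Big(1-\frac1M\Big)\Big[I(m(b))+b\big(m(b)-\overline Q_k\big)-\frac{2b}M\Big].\tag{7}
$$

*Proof:* See Appendix F.

### B. The Optimal Tradeoff

**Theorem 2 (Multiuser Diversity–Delay Tradeoff).** *Under Assumptions 1 and 2, uniformly over all requirements $m_k\in[1/B,\infty)$,*
$$
\mathcal P^*(\mathbf m)-\sum_k\gamma_kP_k^0=(1+o(1))\,a_K\sum_k\gamma_kP_k^0\,I(m_k).\tag{8}
$$
*The value is attained, to this accuracy, by the weighted auction with $x_k=\min\{x_{b_k}(Q_k),M_K\}$, where $M_K\to\infty$ slowly and $m(b_k)=(1-o(1))m_k$. Under this policy the queues are independent, $\overline Q_k\le m_k$, and*
$$
\overline P_k\le P_k^0\big[1+(1+o(1))\,a_KI(m_k)+K^{-3/4}\bar I\,\big],\qquad \bar I=\frac1K\sum_jI(m_j).\tag{9}
$$

The theorem can be inverted to give the optimal delay under per-user power budgets.

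**Corollary 1 (Optimal Delay).** *Give user $k$ the budget $P_k^0(1+a_KJ_k)$, where $0<J_k\le B$ and $J_k\ge\bar J/\sqrt K$. Put $m_k=I^{-1}(J_k)$ and $\beta_k=\gamma_kP_k^0|I'(m_k)|$. The weighted auction meets every budget with $\overline Q_k\le(1+o(1))m_k$. Every policy that meets the budgets has*
$$
\sum_k\beta_k\overline Q_k\ge(1-o(1))\sum_k\beta_km_k.
$$
*In particular, for identical users with $J_k=J$, the optimal mean queue length per user is $(1+o(1))\,I^{-1}(J)$, uniformly in $0<J\le B$.*

Call a policy *best-CSI* if only the user with the largest gain may use a subband. Its power control may depend on the whole history.

**Corollary 2 (Suboptimality of Best-CSI Allocation).** *For identical users with $J_k=J\le B$, every best-CSI policy that meets the budgets has*
$$
\overline Q_k\ge c\,a_K^{-1/2}\,I^{-1}(J).
$$

*Proof of Theorem 2 and the corollaries:* See Appendix G.

## VI. Discussions

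**Effective number of users.** Consider identical users with total rate $r$. The least total power for $n$ users without delay requirements is
$$
\max_s\big[e^sr-\mathbb E\,e^s\chi(s+\varphi(Z+\log n))\big].
$$
By the envelope theorem, its logarithm has derivative $-(1+o(1))a_K$ in $\log n$ when $n$ is of order $K$. So (8) is the power of an unconstrained system with $e^{-I(m)}K$ users. The fraction $e^{-I(m)}$ does not depend on the fading law, the load or the number of subbands. It is about $m$ for short queues and about $1-3.79/m^2$ for long queues.

For example, solving (6) with $b=1$ gives $x_1(1),x_1(2),x_1(3)\approx1.61,\,2.96,\,4.21$, with $m\approx0.65$ and $I\approx0.82$. Thus $0.65$ packets per queue retain the diversity of $44\%$ of the users.

**Form of the optimal rule.** Under Rayleigh fading, $Z=g+O(e^{-g})$. For identical users the auction therefore essentially serves the user with the largest
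$$
|H_{k,n}|^2+\log x_b(Q_k).
$$
This explains why the extreme value argument for [1, Theorem 2] does not carry over to the present model. The largest gain grows like $\log K$, but its lead over the second largest stays of order one. A bounded queue-dependent term can therefore still decide the winner. The auction architecture of [1] is asymptotically optimal, provided the per-user equation is (6) in place of the best-CSI equation.

**Scope.** The results are asymptotic in $K$ at bounded total load, and we give no rate of convergence. They do not cover bounded or discrete gains, power-law gains [17], or fading that is slow relative to the queues. The fading law and the offered rates are assumed known.

## VII. Summary

With many users, the power cost of varying a user's service rate is an entropy. This reduces the delay-optimal OFDMA problem to one scalar recursion per user. It yields a universal tradeoff between multiuser diversity and delay, valid up to the stability boundary. An auction with local bids attains the tradeoff, while best-CSI allocation loses an unbounded factor in delay.

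## Appendix A: Proof of Lemma 1

For any vector $\mathbf s'$ let $H(\mathbf s')=\mathbb E\max_k\xi_k(s_k',Z_k)$. It is finite because $\varphi$ grows at most linearly. By the definition of $\xi_k$, every allocation rule satisfies
$$
\sum_k\gamma_k\big(e^{s_k'}\mu_k-P_k\big)\le H(\mathbf s'),\tag{10}
$$
with equality for the auction at levels $\mathbf s'$.

As a function of $W_k=e^{s'_k}\ge0$, $H$ is convex and superlinear. Ties between positive bids have probability zero, so $\partial H/\partial W_k=\gamma_k\mu_k$, where $\mu_k$ is the rate under the auction. This derivative vanishes at $W_k=0$. Hence $H-\sum_k\gamma_kW_kR_k$ has a minimizer with all $W_k>0$, and there $\mu_k=R_k$. Optimality follows from (10). ∎

## Appendix B: Proof of Lemma 2

Let $y^*$ be the least $y\ge0$ with $\Lambda(y)\le1$, and put $z_k=\zeta_k(y^*)$. Then $\rho_k(z_k)\ge0$ and
$$
\frac BK\ge R_k\ge e^{-1}\int_{z_k}^\infty\rho_k(z)e^{-z}\,dz.\tag{11}
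$$

*Step 1: $\varphi(z_k)\ge\varphi(\ell)-o(1)$.* Suppose $\varphi(z_k)\le\varphi(\ell)-\epsilon$. For fixed $V$ and large $K$, we then have $\ell-V>z_k$ and $\rho_k\ge\epsilon/2$ on $[\ell-V,\infty)$. So (11) gives $B\ge\epsilon e^{V-1}/2$, which is false for large $V$.

*Step 2: the bid level.* Put $\Upsilon(\rho)=e^\rho\chi(\rho)$ and $\bar y=y^*e^{\varphi(\ell)}$. Note that $\xi_k(z)=\gamma_ke^{-\varphi(z)}\Upsilon(\rho_k(z))$.

If $z_k\ge\ell$, then $\Upsilon(r_k)\le B\bar y$. If $z_k<\ell$, then $\Upsilon(\rho_k(z_k))\le B\bar y$, and $r_k\le\rho_k(z_k)+o(1)$ by Step 1. In both cases
$$
r_k\le\Upsilon^{-1}(B\bar y)+o(1).\tag{12}
$$
The winner's rate is at most $\max_kr_k^++a(\max_kZ_k-\ell)^+$, and $\max_kZ_k-\ell$ has the law of $Z_1$. Since $\sum_kR_k\ge1/B$, (12) forces $\bar y\ge c$. Thus $y^*>0$ and $\sum_ke^{-z_k}=1$.

By Step 1, $\Upsilon(\rho_k(z_k))=\bar ye^{\varphi(z_k)-\varphi(\ell)}/\gamma_k\ge c$. So $\rho_k(z_k)\ge c$, and (11) gives $e^{-z_k}\le C/K$ for every $k$.

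It follows that the set $\mathcal G=\{j:e^{-z_j}\ge1/(2K)\}$ has at least $cK$ members. For $j\in\mathcal G$ we have $|z_j-\ell|\le C$, and $\rho_j(z_j)\le C$ by (11). Hence $\bar y\le C$, and (12) gives $r_k\le C$ for every $k$. In particular all cutoffs $\zeta_k(0)$ tend to infinity.

*Step 3: comparison of two users.* Fix $V>0$. The constants below do not depend on $V$, provided $K$ is large in terms of $V$. Take $j\in\mathcal G$ and any $k$. Put $z'=\min(z_k,\ell+V)$. Let $\zeta_k(0)<z\le z'$ and $y=\xi_k(z)$.

The ratio $\chi(\rho)/\rho$ is increasing and $\chi(\rho)/\rho^2$ is decreasing. Therefore
$$
\Big(\frac{\rho_j(\zeta_j(y))}{\rho_j(z_j)}\Big)^2\le\frac y{y^*}\le\frac{\rho_k(z)}{\rho_k(z')}.
$$
Since $\rho_j(z_j)\ge c$ and $\rho_k(z')\le C$, there is a constant $\theta\in(0,1)$ with
$$
\varphi(z_j)-\varphi(\zeta_j(y))\ge2\theta\,[\varphi(z')-\varphi(z)].
$$
Put $d=z'-z$. Using first $|z_j-z'|\le C+V$ and $\varphi''/\varphi'\to0$, and then concavity,
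$$
\varphi(z_j)-\varphi(z_j-\theta d)\le2[\varphi(z')-\varphi(z'-\theta d)]\le2\theta[\varphi(z')-\varphi(z)].
$$
Consequently
$$
z_j-\zeta_j(y)\ge\theta(z'-z).\tag{13}
$$
Summing $e^{-\zeta_j(y)}$ over $\mathcal G$ gives $\Lambda(\xi_k(z))\ge ce^{\theta(z'-z)}$.

*Step 4: conclusion.* If $z_k\ge\ell+V$, the last bound yields
$$
KR_k\le C\int_{-\infty}^Ve^{-v}\exp\big(-ce^{\theta(V-v)}\big)dv+\int_V^\infty(C+v)e^{-v}dv\le C(1+V)e^{-V}.
$$
For a large constant $V$ this contradicts $KR_k\ge1/B$. So every user has $|z_k-\ell|\le C$ and $c\le\rho_k(z_k)\le C$, which gives the first claim of (3).

Step 3 now applies to every pair $j,k$, with $z'=z_k$. This gives the third claim, which is trivial for bounded $v^-$. Exchanging $j$ and $k$ in (13) gives $z_j-\zeta_j(\xi_k(z))\le(z_k-z)/\theta$, hence the second claim for $z\le z_k$. For $z>z_k$ we have $\Lambda_j(\xi_k(z))\le e^{-z_j}\le C/K$. ∎

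**Consequences used below.** Call a function of $v=z-\ell$ *tame* if its absolute value is at most $C\exp(Cv^-+v^+/2)$. By (3), the density of $K\nu_k$ is at most $Ce^{-v}\exp(-ce^{cv^-})$, and it is at least $c$ on $0\le v\le1$.

Hence $K\int|f|\,d\nu_k=O(1)$ for tame $f$. The integral is $o(1)$ if in addition $f\to0$ locally uniformly. In particular, with $\kappa(\rho)=\rho/(1-e^{-\rho})$,
$$
\frac{e^{s_k}}{P_k^0}=O(K),\qquad \frac{e^{s_k}R_k}{P_k^0}=\kappa(r_k)+o(1).\tag{14}
$$

## Appendix C: Proof of Theorem 1(a)

For $y>0$, let $\zeta_k(s,y)$ solve $\xi_k(s,z)=y$. Put $G=e^{-\Lambda}$ and
$$
h_k(s)=\int_0^\infty G(y)\,e^{-\zeta_k(s,y)}\,dy.
$$
We have $H(\mathbf s')=\int_0^\infty\big[1-\exp\big(-\sum_ke^{-\zeta_k(s_k',y)}\big)\big]dy$. Bounding the concave function $1-e^{-w}$ by its tangent at $w=\Lambda(y)$ gives
$$
H(\mathbf s')-H(\mathbf s)\le\sum_k\big[h_k(s_k')-h_k(s_k)\big].\tag{15}
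$$

Write $\zeta=\zeta_k(s,y)$ and $\rho=s+\varphi(\zeta)$. Implicit differentiation gives
$$
\partial_s\zeta=-\kappa(\rho)/\varphi'(\zeta),\qquad \partial_s\rho=1-\kappa(\rho).
$$
Hence $h_k'(s)=\gamma_ke^s\hat\mu_k(s)$, where
$$
\hat\mu_k(s)=\int_0^\infty\frac{G(y)e^{-\zeta}\kappa(\rho)}{\gamma_ke^s\varphi'(\zeta)}\,dy=\int(s+\varphi(z))^+e^{-z}G(\xi_k(s,z))\,dz.\tag{16}
$$
Note that $\hat\mu_k(s_k)=R_k$. Combining (10), its equality case at $\mathbf s$, and (15),
$$
\sum_k\gamma_k(P_k-P_k^0)\ge\sum_k\gamma_k\Big[e^{s_k}(\mu_k-R_k)+\int_{s_k}^{s_k'}e^s\big(\mu_k-\hat\mu_k(s)\big)ds\Big].\tag{17}
$$

Put $\eta=aP_k^0/(e^{s_k}R_k)$, so that $\eta=(1+o(1))a/\kappa(r_k)$ by (14). Let $s=s_k+\eta u$ with $|u|\le\log M$. The logarithmic $u$-derivative of the first integrand in (16) is
$$
\eta\Big[\frac{\kappa(\rho)}{\varphi'(\zeta)}\Big(1+\frac{\varphi''(\zeta)}{\varphi'(\zeta)}\Big)+\frac{\kappa'(\rho)(1-\kappa(\rho))}{\kappa(\rho)}-1\Big].
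$$
We have $1\le\kappa(\rho)\le1+\rho$ and $0\le\kappa'\le1$. So this expression tends to $1$ locally uniformly in $v=\zeta-\ell$. By (2), its absolute value is at most $C(1+v^+)e^{v^+/4}$.

While $\zeta\le\ell$ we have $|\partial_u\zeta|\le C$. The last bound in (3) therefore also holds for $G(\xi_k(s,z))$, with new constants. After the change of variables $y\mapsto z$, these bounds justify the differentiations under the integral and give
$$
\frac d{du}\hat\mu_k=\hat\mu_k+o(1/K),\qquad\text{so}\qquad \hat\mu_k(s_k+\eta u)=R_k\big(e^u+o(1)|u|\big).
$$

Now let $u$ be the point of $[-\log M,\log M]$ nearest to $\log x_k$, and take $s_k'=s_k+\eta u$. The integral in (17) equals
$$
aP_k^0\int_0^ue^{\eta w}\big(x_k-e^w+o(1)|w|\big)dw.
$$
Between $0$ and $u$, the factor $x_k-e^w$ has the sign of $u$. Also
$$
\int_0^u(x_k-e^w)\,dw=\psi_M(x_k)\ge\frac{u^2}{2M}.
$$
So the integral in (17) is at least $(1-o(1))\,aP_k^0\psi_M(x_k)$, which proves (4). ∎

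## Appendix D: Proof of Theorem 1(b)

Fix $k$ and a realization with $x_k>0$. Put $u=\log x_k$, $\rho=\rho_k$, $\nu=\nu_k$, and
$$
\Delta(z)=\sum_j(x_j-1)\Lambda_j(\xi_k(z)),\qquad \|\Delta\|^2=K\int\Delta^2e^{v^+/2}\,d\nu.
$$
The bid of user $j$ has distribution function $e^{-x_j\Lambda_j}$. So user $k$ wins with $Z_k+u\in dz$ with probability $x_ke^{-\Delta(z)}\nu(dz)$. Its gain is then $e^{\varphi(z-u)}$.

Water-filling minimizes power at a given rate, so it suffices to bound the power of one trial scheme. Let
$$
n(z)=\min\{e^{-\Delta(z)},2\},\qquad \vartheta=R_k\Big/\int\rho\,n\,d\nu.
$$
On winning at $z$, the user transmits with probability $n(z)e^{\Delta(z)}$, at rate $\vartheta\rho(z)$. Its expected rate is then $x_kR_k$. Therefore
$$
P_k\le x_ke^{s_k}\int A(\vartheta,z)\,E(u,z)\,n(z)\,\nu(dz),\tag{18}
$$
where $A=(e^{\vartheta\rho}-1)e^{-\rho}$ and $E=e^{\varphi(z)-\varphi(z-u)}$.

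*Expansion in $\Delta$.* By (3), $\Delta\le C$ on $0\le v\le1$, so $1/2\le\vartheta\le C$. Since $\rho\le C+av^+$, the function $A$ and its first two $\vartheta$-derivatives are at most $Ce^{v^+/2}$ on this range of $\vartheta$. Since the cutoff tends to infinity and $\varphi'\to0$, we have $E\le2$ and $|E-1|\le|u|$.

For all real $\Delta$, $|n-1|\le2|\Delta|$ and $|n-1+\Delta|\le C\Delta^2$. With $\langle\Delta\rangle=R_k^{-1}\int\rho\Delta\,d\nu$, the Cauchy–Schwarz inequality gives
$$
|\vartheta-1|\le C\|\Delta\|,\qquad |\vartheta-1-\langle\Delta\rangle|\le C\|\Delta\|^2.
$$
Taylor expansion of (18), together with (14), now yields
$$
P_k/P_k^0\le x_k\big[\Psi(u)+\mathcal L_u(\Delta)+C\|\Delta\|^2\big],\tag{19}
$$
where
$$
\Psi(u)=\frac1{P_k^0}\int p_kE\,d\nu,\qquad
\mathcal L_u(\Delta)=\frac{e^{s_k}}{P_k^0}\int\big[\rho\langle\Delta\rangle-(1-e^{-\rho})\Delta\big]E\,d\nu.
$$
We bound the expectation of each term, using $(x-1)^2\le2M\psi(x)$ on $[0,M]$.

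*First term.* We have $\Psi(0)=1$ and $\Psi'(0)=\int p_k\varphi'\,d\nu/P_k^0=(1+o(1))a$. By Assumption 1 and (2), uniformly for $u\le\log M$,
$$
\Psi''(u)=\frac1{P_k^0}\int p_k\big[\varphi'(z-u)^2-\varphi''(z-u)\big]E\,d\nu=o(a).
$$
Also $x\log^2x\le(x-1)^2$ and $\mathbb E[x_k\log x_k]=J_k$. Hence
$$
\mathbb E[x_k\Psi(u)]\le1+(1+o(1))\,aJ_k.
$$

*Second term.* By independence, $\mathbb E[\Delta(z)\mid x_k]=(x_k-1)e^{-z}$. The function $Ke^{-z}$ is tame, so $\mathcal L_0(e^{-z})=O(1/K)$ and $\mathcal L_u(e^{-z})=\mathcal L_0(e^{-z})+O(|u|/K)$. We have $\mathbb E[x_k(x_k-1)]=\operatorname{Var}x_k$ and $x|\log x|\le M|x-1|$. Thus this term contributes $O(J_k/K)=o(a)J_k$.

*Third term.* By independence and (3),
$$
\mathbb E\Delta(z)^2=\sum_j\operatorname{Var}(x_j)\,\Lambda_j(\xi_k(z))^2\le\frac{C\bar J}{K}e^{Cv^-}.
$$
So $\mathbb E[x_k\|\Delta\|^2]\le C\bar J/K$. Substituting the three bounds in (19) proves (5). ∎

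## Appendix E: Proof of Lemma 3

*Existence.* Consider the nonincreasing sequences $(\delta(q))_{q\ge1}$ with values in $[b,b+\log2]$. They form a convex set that is compact in the product topology. With $x(q)=\sum_{i\le q}\delta(i)$, the map
$$
\delta\mapsto\Big(b+\log\big(1+\delta(q+1)/x(q)\big)\Big)_{q\ge1}
$$
is continuous and sends this set into itself. By the Schauder–Tychonoff theorem it has a fixed point. Summing the fixed point equations gives (6).

*Optimality and part (a).* Put $u(q)=\log x_b(q)$ and $\mathcal E(b)=1+u(1)$. For $q\ge1$,
$$
\pi(q-1)\log\frac{\pi(q-1)}{\pi(q)}\ge\pi(q-1)\big(1+u(q)\big)-\pi(q)x_b(q),
$$
with equality exactly when $\pi(q-1)=\pi(q)x_b(q)$. Summing and using (6), every $\pi$ of finite mean satisfies
$$
D(\pi)+b\,\mathbb E_\pi Q\ge\mathcal E(b),
$$
with equality only for $\pi_b$. So $x_b$ is unique and $I(m(b))=D(\pi_b)$. Since $x_b$ determines $b$, the mean $m(b)$ is strictly decreasing.

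Compactness and uniqueness make $x_b$ continuous in $b$. The bound $x_b(q)\ge bq$ gives locally uniform tails, so $m(b)$ is continuous. With $\mathbb Ex_b(Q)=1$ it also gives $m(b)\le1/b$.

The function $\mathcal E$ is concave, with derivative $m(b)$. We show below that
$$
\mathcal E(b)\sim2^{1/3}\alpha\,b^{2/3}\qquad(b\to0).\tag{20}
$$
By concavity, $b\,m(b)\sim\frac23\mathcal E(b)$ and $I(m(b))\sim\frac13\mathcal E(b)$. In particular $m(b)\to\infty$. Thus $I(m)=\max_b[\mathcal E(b)-bm]$ with a unique maximizer, which completes (a).

*Parts (b) and (c).* The two relations above give the asymptotic formula in (b). They also give $m|I'(m)|/I(m)\to2$, and (c) follows by continuity. By Jensen's inequality, $\mathbb E[x\log x]\ge-\log\Pr[Q>0]\ge\log(1/m)$. The Poisson law of mean $m$ has $D=\mathbb E\log((Q+1)/m)\le\log(1+1/m)$.

*Upper bound in (20).* Put $h=(b/2)^{1/3}$. Let $f$ be smooth, positive on $(0,\infty)$ and proportional to $e^{-y}$ for large $y$, with $f(0)=0<f'(0)$. Take $\pi(q)\propto f(h(q+1))^2$.

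The ratios $x(q)=\pi(q-1)/\pi(q)$ are bounded, and they tend to $1$ when $hq$ stays in a compact subset of $(0,\infty)$. On bounded sets $\psi(x)\le C(\sqrt x-1)^2$, and $\psi(x)\sim2(\sqrt x-1)^2$ as $x\to1$. Dominated convergence gives
$$
\mathcal E(b)\le2h^2\Big[\frac{\int(f'^2+yf^2)}{\int f^2}+o(1)\Big].
$$
Letting $f$ approximate $\operatorname{Ai}(y-\alpha)$ makes the quotient tend to $\alpha$.

*Lower bound in (20).* Fix $\epsilon\in(0,1)$ and $\alpha'<\alpha$. Let $q_0$ be the last $q$ with $x_b(q)<1-\epsilon$. By the upper bound,
$$
\pi_b\{0,\dots,q_0\}\le D(\pi_b)/\psi(1-\epsilon)=O(h^2).
$$
Let $f$ be piecewise linear with $f(ih)=\sqrt{\pi_b(q_0+i)/h}$ for $i\ge0$. Since $\psi(x)\ge2\min(1,\sqrt x)(\sqrt x-1)^2$,
$$
D(\pi_b)\ge2(1-\epsilon)h^2\int f'^2.
$$
Moreover $\int f^2=1-O(h^2)$, $\int yf^2\le h(m(b)+1)$ and $f(0)^2=O(h)$.

The function $\omega(y)=\operatorname{Ai}'(y-\alpha')/\operatorname{Ai}(y-\alpha')$ is finite on $[0,\infty)$ and satisfies $\omega'+\omega^2=y-\alpha'$. Expanding $\int(f'-\omega f)^2\ge0$ gives
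$$
\int(f'^2+yf^2)\ge\alpha'\int f^2-\omega(0)f(0)^2.
$$
Hence $\mathcal E(b)=D(\pi_b)+2h^3m(b)\ge2h^2[(1-\epsilon)\alpha'-o(1)]$. ∎

## Appendix F: Proof of Lemma 4

Let $q_M$ be the last $q$ with $x_b(q)\le M$. Then $q_M\ge1$ and $x_b(q_M)\ge M-B-1\ge M/2+2$.

*(a)* The new stationary law is proportional to $\pi_b(q)$ for $q\le q_M$, and to $\pi_b(q_M)M^{-i}$ at $q_M+i$. These weights sum to at least $1$. The tail adds at most $C\pi_b(q_M)q_M/M$ to the mean, and at most $\pi_b(q_M)\psi(M)/(M-1)$ to $\mathbb E\psi$. The claim follows from
$$
\pi_b(q_M)q_M\le m(b),\qquad \pi_b(q_M)\psi(M)\le C\pi_b(q_M)\psi(x_b(q_M))\le C\,I(m(b)).
$$

*(b)* Put $\tilde x=\min(x_b,M)$. Put $\tilde u(q)=\log\tilde x(q)$ for $q\ge1$, and $\tilde u(0)=0$. Since $u(1)=\mathcal E(b)-1\ge-1$, we have $|\tilde u|\le\log M$. The definition of $\psi_M$, and $\psi_M(0)=1-1/M$ when $Q_k=0$, give
$$
(1-1/M)^{-1}\psi_M(x_k)\ge x_k\tilde u(Q_k)-\tilde x(Q_k)+1.
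$$
Apply Dynkin's formula to the Lipschitz function $\sum_{i\le q}\tilde u(i)$. It shows that the expected time average of $x_k\tilde u(Q_k)-\tilde u(Q_k+1)$ over $[0,T_i]$ tends to zero. It therefore suffices to prove
$$
\tilde u(q+1)-\tilde x(q)+1\ge\mathcal E(b)-bq-2b/M.
$$
For $q<q_M$ this follows from (6). For $q\ge q_M$, put $d=u(q+1)-u(q)$. Then
$$
\tilde u(q+1)-\tilde x(q)\ge\log\tilde x(q)-\tilde x(q)\ge u(q)-x_b(q)=u(1)-bq-d.
$$
By concavity and (6), $d\le[x_b(q)-x_b(q-1)]/x_b(q)=(b+d)/x_b(q)$. Hence $d\le b/(x_b(q)-1)\le2b/M$. ∎

## Appendix G: Proofs of Theorem 2 and the Corollaries

*Converse in Theorem 2.* Choose $b_k$ with $m(b_k)=m_k$, so that $b_k\le B$. Take any policy with finite mean queue lengths. Along the times $T_i$, the expected average of $x_k$ tends to $1$. Averaging (4) and applying (7), for fixed $M$,
$$
\sum_k\gamma_k(\overline P_k-P_k^0)\ge(1-o(1))\Big(1-\frac1M\Big)a\sum_k\gamma_kP_k^0\Big[I(m_k)+b_k(m_k-\overline Q_k)-\frac{2b_k}M\Big].\tag{21}
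$$
By Lemma 3(c), $b_k\le C\,I(m_k)$ with $C$ independent of $M$. If $\overline Q_k\le m_k$, each bracket is thus at least $(1-C/M)I(m_k)$. Letting $K\to\infty$ and then $M\to\infty$ gives the lower bound in (8).

*Achievability in Theorem 2.* Fix a large $M$. Choose $b_k$ with $m(b_k)=m_k/(1+C/M)$, where $C$ is the constant of Lemma 4(a). Then $b_k\le2B$.

Under the auction, the departure rate of each queue depends only on its own length. The queues are therefore independent positive recurrent birth–death chains, and in steady state $\mathbb Ex_k=1$. Lemma 4(a) and Lemma 3(c), applied with $2B$, give $\overline Q_k\le m_k$ and
$$
\mathbb E\psi(x_k)\le(1+C/M)I(m_k),
$$
again with $C$ independent of $M$. Now apply (5), and let $M=M_K\to\infty$ so slowly that its $o(1)$ still tends to zero and its constant is $o(K^{1/4})$. This gives (9).

By (3) and (14), the numbers $\gamma_kP_k^0$ are within a constant factor of one another. Since $K^{-3/4}=o(a)$, summing (9) gives the upper bound in (8). ∎

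*Corollary 1.* By Lemma 3(b), $m_k\ge e^{-B}$, so the results above apply with a larger $B$. Fix a small $\epsilon>0$ and use the targets $(1+\epsilon)m_k$. By Lemma 3(c), $I((1+\epsilon)m_k)\le(1-c\epsilon)J_k$. Also $K^{-3/4}\bar J\le K^{-1/4}J_k=o(aJ_k)$. So by (9) all budgets are met for large $K$.

Conversely, the budgets bound the left side of (21) by $a\sum_k\gamma_kP_k^0I(m_k)$. Since $I(m_k)\le Cb_km_k$, rearranging gives
$$
\sum_k\beta_k\overline Q_k\ge(1-C/M-o(1))\sum_k\beta_km_k.
$$
Let $K\to\infty$, and then let $M\to\infty$ and $\epsilon\to0$. ∎

*Corollary 2.* Let $r=KR_k$. Let $\Pi(w)$ be the least power that gives mean rate $w$ over the channel $\max_kg_k$. Then $P_k^0=\Pi(r)/K$. Under best-CSI allocation, a user with normalized rate $x$ spends at least $\Pi(rx)/K$.

The derivative $\Pi'$ is the water level. Raising the logarithm of the water level by $\delta$ raises the rate by at most $\delta$, so $(\log\Pi')'\ge1$. Therefore
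$$
\Pi(rx)-\Pi(r)-r\Pi'(r)(x-1)\ge\Pi'(r)\big[e^{r(x-1)}-1-r(x-1)\big]\ge\tfrac12re^{-r}\,\Pi(r)\,\psi(x).
$$
The last step uses $r\Pi'(r)\ge\Pi(r)$ and $\psi(x)\le(x-1)^2$.

The claim is trivial if $\overline Q_k=\infty$. Otherwise average over time, and apply the proof of (7) to queue $k$ with $m(b)=\overline Q_k$ and $M\to\infty$. This gives $aJ\ge c\,I(\overline Q_k)$. Since $aJ\to0$, Lemma 3(b) yields $\overline Q_k\ge c/\sqrt{aJ}$. The same lemma gives $I^{-1}(J)\le C/\sqrt J$ for $J\le B$. ∎

## References

[1] Y. Cui and V. K. N. Lau, "Distributive stochastic learning for delay-optimal OFDMA power and subband allocation," *IEEE Trans. Signal Process.*, 2010.

[2] R. Knopp and P. A. Humblet, "Information capacity and power control in single-cell multiuser communications," *Proc. IEEE ICC*, 1995.

[3] P. Viswanath, D. N. C. Tse and R. Laroia, "Opportunistic beamforming using dumb antennas," *IEEE Trans. Inf. Theory*, 2002.

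[4] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[5] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, 2007.

[6] R. Srinivasan and J. S. Baras, "Understanding the trade-off between multiuser diversity gain and delay: an analytical approach," *Proc. IEEE VTC*, 2004.

[7] M. Sharif and B. Hassibi, "Delay considerations for opportunistic scheduling in broadcast fading channels," *IEEE Trans. Wireless Commun.*, 2007.

[8] A. Bayesteh, M. Ansari Sadrabadi and A. K. Khandani, "Throughput and fairness maximization in wireless downlink systems," Tech. Rep. UW-E&CE 2007-23, Univ. of Waterloo, 2007.

[9] P. Chaporkar, K. Kansanen and R. R. Müller, "Channel and multiuser diversities in wireless systems: delay-energy tradeoff," arXiv:0810.1103.

[10] M. J. Neely, "Delay analysis for max weight opportunistic scheduling in wireless systems," arXiv:0806.2345.

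[11] X. Zhang, Y. Hong and W. Wang, "Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs," arXiv:2502.06072.

[12] D. Park, H. Seo, H. Kwon and B. G. Lee, "Wireless packet scheduling based on the cumulative distribution function of user transmission rates," *IEEE Trans. Commun.*, 2005.

[13] S. Patil and G. de Veciana, "Measurement-based opportunistic scheduling for heterogenous wireless systems," *IEEE Trans. Commun.*, 2009.

[14] S. P. Anderson, A. de Palma and J.-F. Thisse, "A representative consumer theory of the logit model," *Int. Econ. Rev.*, 1988.

[15] J. M. George and J. M. Harrison, "Dynamic control of a queue with adjustable service rate," *Oper. Res.*, 2001.

[16] W. Alghamdi, S. Asoodeh, F. P. Calmon, J. F. Gomez, O. Kosut and L. Sankar, "Schrödinger mechanisms: optimal differential privacy mechanisms for small sensitivity," *Proc. IEEE ISIT*, 2023.

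[17] Y. Murin, A. Ö. Ercan and N. Farsad, "Multi-user diversity scaling in heavy-tailed fading," arXiv:2607.23135.
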